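# When Can Joint Quantizers for Reconstruction and Prediction Be Learned?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when variable-rate quantizers for joint reconstruction and prediction can be learned from unlabeled samples, uniformly over input distributions, given a known discriminative model. For bounded losses, learning is possible for all Lagrange multipliers if and only if the best constant reconstruction and the best constant action can both be learned. If this one-codeword problem is learnable at rate $n^{-1/p}$, $p\ge2$, then quantizers are learnable at rate $n^{-1/(p+1)}$ up to logarithmic factors, and this exponent is optimal in the worst case over distortion measures. In particular, the dimension-free exponent for convex Lipschitz losses on bounded subsets of Hilbert space is $1/3$. We also treat the information bottleneck on arbitrary alphabets. A $\phi$-divergence bottleneck is learnable for every discriminative model exactly when the divergence is bounded. For the Kullback–Leibler divergence, we compute the limiting minimax excess Lagrangian of every model.**

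## I. Introduction

Quantizers are usually designed from training data. The statistical theory of this practice is well developed for squared error, including in infinite dimensions [1]–[3]. Raginsky [4] extended it to variable-rate quantizers that must support both reconstruction and prediction, a setting that includes the information bottleneck [5]. Given the discriminative model, he reduced the problem to quantization with a modified distortion measure. He then showed that empirical risk minimization (ERM) succeeds if this distortion is bounded and its sublevel sets form a Vapnik–Chervonenkis (VC) class.

The VC hypothesis is restrictive. It generally fails in infinite dimensions, and for the information bottleneck it is verified in [4] only under a finite-rank assumption. The bounds for the bottleneck in [6] require finite alphabets. It is therefore natural to ask which of these problems are learnable at all, and at what cost.

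Our main result (Theorem 1) answers the first question for bounded distortions: quantizers are learnable at every multiplier exactly when a single codeword is. It also bounds the cost. If one codeword takes $\varepsilon^{-p}$ samples to learn to accuracy $\varepsilon$, with $p>1$, then a quantizer takes $2^\rho\varepsilon^{-p-1}$ samples up to logarithmic factors. Here $\rho$ is the largest optimal Lagrangian of any source, in bits. Order $2^\rho$ samples are necessary for one-bit accuracy under every distortion measure. For each $p\geq2$, the extra power of $1/\varepsilon$ is necessary for some distortion measures, even when two codewords suffice (Theorem 2). Theorem 3 determines when the information bottleneck is learnable.

The one-codeword problem is the general setting of statistical learning. There, learnability does not require uniform convergence [7] and need not be captured by any combinatorial dimension [8]. Running a learner on all small subsamples and selecting among its outputs is a known device [9], [10], as is the use of the minimax theorem to combine those outputs [11]. Applied directly, the first device gives our qualitative criterion with $\varepsilon^{-p-2}$ samples. The optimal exponent comes from a new chaining argument based on one-sided approximation by mixtures. Our lower bounds adapt Feldman's construction of convex functions on a code [12] (see also [13]) and a subsampling argument related to [14].

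## II. Preliminaries

All spaces are standard Borel, and all maps and infima that occur are assumed measurable. We write $\log$ for the binary logarithm.

### A. Quantization

A *variable-rate quantizer* $q$ with input space $\mathsf X$ and reproduction space $\mathsf Z$ consists of countably many codewords $z_s\in\mathsf Z$, integer lengths $l_s\ge0$ with $\sum_s2^{-l_s}\le1$, and an encoder $x\mapsto T(x)$ that selects an index. Given a distortion measure $d:\mathsf X\times\mathsf Z\to[0,\infty]$ and a multiplier $\lambda>0$, its *Lagrangian* [15] on $X\sim P$ is

$$L_P(q)\triangleq\mathbb E\big[d(X,z_{T(X)})+\lambda l_{T(X)}\big],\qquad L_P^*\triangleq\inf_qL_P(q).$$

Unless stated otherwise, the encoder is the best one for the codebook. Then $L_P(q)=\mathbb E\,g_q(X)$, where

$$g_q(x)\triangleq\min_s\{d(x,z_s)+\lambda l_s\}.$$

Let $\mathcal Q_N$ denote the quantizers with at most $N$ codewords, all of length less than $N$. Any quantizer with at most $N$ codewords can be put in this form without increasing a length, by contracting the unary nodes of its code tree.

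### B. Prediction

A label $Y$ is generated from $X$ by a known discriminative model $W_x=\mathbb P_{Y|X=x}$. An action $u\in\mathsf U$ incurs a loss $\ell(X,Y,u)$, with conditional mean $\widetilde\ell(x,u)$ given $X=x$. We study the generalized quantizers of [4], whose decoder outputs a reconstruction and an action. Thus $\mathsf Z=\widehat{\mathsf X}\times\mathsf U$ and

$$d\big(x,(\widehat x,u)\big)=d_0(x,\widehat x)+\mu\,\widetilde\ell(x,u),\tag{1}$$

where $d_0$ is the reconstruction distortion and $\mu>0$.

## III. Problem formulation

A learner maps $n$ i.i.d. samples from an unknown $P$ to a quantizer $\widehat q_n$. The *minimax excess Lagrangian* is

$$\Delta_n(\lambda)\triangleq\inf_{\widehat q_n}\ \sup_{P:\,L_P^*<\infty}\big\{\mathbb E\,L_P(\widehat q_n)-L_P^*\big\}.$$

Quantizers are *learnable* at $\lambda$ if $\Delta_n(\lambda)\to0$. We compare $\Delta_n$ with two simpler quantities.

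The first describes the problem with one codeword. A *centroid learner* $A:\mathsf X^m\to\mathsf Z$ has *error* $\delta$ if, for every $P$ and i.i.d. $X,X_1,\dots,X_m\sim P$,

$$\mathbb E\,d\big(X,A(X_1,\dots,X_m)\big)\le\inf_z\mathbb E\,d(X,z)+\delta.$$

Let $r_m$ be the infimum of the errors attainable with $m$ samples. Let $m(\delta)$ be the least $m\ge1$ for which error $\delta$ is attainable. We say that *the centroid is learnable* if $r_m\to0$.

The second is the worst-case Lagrangian in bits,

$$\rho\triangleq\frac1\lambda\sup_{P:\,L_P^*<\infty}L_P^*.$$

If $d\le B$, then $\rho\le B/\lambda$, but $\rho$ can be much smaller. For squared error on the unit ball of $\mathbb R^k$ and $\lambda\le1$, a covering argument gives $\rho\le k\log(3/\sqrt\lambda)+2$.

## IV. Empirical quantizer design

We minimize the empirical Lagrangian over a restricted set of codebooks. Fix $N$ and a centroid learner $A$ that uses $m$ samples. For a finite sequence $\mathbf x$ of inputs, let $\mathcal H(A;\mathbf x)$ be the set of quantizers in $\mathcal Q_N$ whose codewords all have the form $A(x_{i_1},\dots,x_{i_m})$. Indices may repeat. Given the training sequence $\mathbf X=(X_1,\dots,X_n)$, our learner returns

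$$\widehat q_n\in\operatorname*{arg\,min}_{q\in\mathcal H(A;\mathbf X)}\ \frac1n\sum_{i=1}^ng_q(X_i).\tag{2}$$

We make no claim about computational efficiency.

## V. The main results and some examples

**Theorem 1.** *Suppose that $0\le d\le B$.*

*(a) For every $\lambda>0$, $\lim_n\Delta_n(\lambda)\le\lim_mr_m$. For $\lambda\ge B$, $\Delta_n(\lambda)\ge r_n$. Hence quantizers are learnable at every $\lambda>0$ if and only if the centroid is learnable.*

*(b) Fix $\lambda>0$ and an integer $J\ge1$. Put $\delta_j=2^{-j}B$ and $N=\lfloor2^{\rho+3}(J+3)\rfloor$. If*

$$n\ge\frac{BN\ln(8nN)}{\delta_J^2}\Bigg(\sum_{j=1}^J\sqrt{\delta_j\,m(\delta_j)}\Bigg)^2,\tag{3}$$

*then $\Delta_n(\lambda)\le31\,\delta_J$.*

*(c) If $\inf_zd(x,z)=0$ for every $x$, then*

$$\Delta_n(\lambda)\ge\frac\lambda2(\rho-\log n-3).$$

*This part also holds for unbounded $d\geq 0$.*

The normalization in (c) is obtained by subtracting a function of $x$ from $d$, which changes neither $\Delta_n$ nor $r_m$.

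For the distortion (1), the excess distortion of a single codeword is the sum of a reconstruction term and a prediction term, both nonnegative. Part (a) therefore gives the following.

**Corollary 1.** *Let $d_0$ and $\ell$ be bounded. Joint quantizers are learnable for all $\lambda,\mu>0$ if and only if the centroids of $d_0$ and of $\widetilde\ell$ are both learnable.*

**Corollary 2.** *Let $0\le d\le B$, and suppose that $m(\delta)\le c\,\delta^{-p}$ on $(0,B]$ for some $p>1$. Then, for $n\ge2$,*

$$\Delta_n(\lambda)\le C\left(\frac{2^\rho\log^2n}{n}\right)^{1/(p+1)},\tag{4}$$

*where $C$ depends only on $c$, $p$ and $B$.*

*Proof:* The squared sum in (3) is $O(\delta_J^{1-p})$. Take $\delta_J$ to be a large constant multiple of $(2^\rho\log^2n/n)^{1/(p+1)}$. If this would exceed $B/2$, use $\Delta_n\le B$ instead. Otherwise $J$ and $\ln(8nN)$ are $O(\log n)$, and (3) holds. ∎

The exponent in (4) cannot be improved.

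**Theorem 2.** *For every $p\ge2$ there is a constant $c_p$ with the following property. For every $n$ there is a distortion measure $0\le d\le7$ such that $m(\delta)\le c_p\delta^{-p}$ on $(0,7]$ and*

$$\Delta_n(1)\ge\tfrac1{100}\,n^{-1/(p+1)}.$$

*For $p=2$, the functions $d(x,\cdot)$ are convex and $7$-Lipschitz on a convex subset of Euclidean space of diameter at most $\sqrt5$.*

**Remark 1.** Suppose that $d$ is normalized as in (c), that $\lambda\le B$, and that $m(\delta)\le c(B/\delta)^p$. By (b) and (c), the logarithm of the sample size needed to come within one bit of the optimum, that is, for $\Delta_n\le\lambda$, equals $\rho+O(\log(2B/\lambda))$. The implied constant depends only on $c$ and $p$.

**Remark 2.** Under the VC hypothesis, the rate $n^{-1/2}$ of [4] is better in $n$ than (4) with $p=2$. Theorem 2 shows that this rate does not follow from the rate for one codeword. On the other hand, the bound in [4] involves $2^{2B/\lambda}$ codewords, which Theorem 1 reduces to about $2^\rho$.

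### A. Convex losses

Let $\mathsf Z$ be a closed convex subset of a separable Hilbert space, of diameter $R$. Let each $d(x,\cdot)$ be convex, with subgradients of norm at most $G$. After normalization, $d\le GR$. Averaged projected stochastic gradient descent is a centroid learner with error $GR/\sqrt m$ [16].

Corollary 2 therefore applies with $p=2$, in any dimension. By Theorem 2, the worst-case rate over this class is $n^{-1/3}$ up to logarithmic factors. Unrestricted ERM can be inconsistent on this class, even for one codeword [7].

One instance is binary classification with absolute loss and squared-error reconstruction on a bounded convex set, the first example of [4]. No assumption on the regression function is needed.

### B. Information bottleneck

Let $\phi$ be convex on $(0,\infty)$, with $\phi(1)=0$. Suppose that the $W_x$ have densities $w_x$ with respect to a $\sigma$-finite measure $\nu$. Let $\mathsf U$ be the set of all $\nu$-densities, and let

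$$\widetilde\ell(x,u)=D_\phi(u\|w_x)=\int w_x\,\phi(u/w_x)\,\mathrm d\nu,$$

with the usual conventions where a density vanishes. The divergence is *bounded* if $\phi(0)\triangleq\phi(0+)$ and $\phi'(\infty)\triangleq\lim_{t\to\infty}\phi(t)/t$ are both finite. Total variation, squared Hellinger distance and Jensen–Shannon divergence are bounded.

The original bottleneck uses the unbounded loss $\widetilde\ell(x,u)=D(W_x\|u)$. For this loss we allow any model $W$ and let $u$ range over all probability measures on the label space. For finitely supported $P$, let $PW$ be the law of $Y$, and define

$$\imath_P(x,y)\triangleq\log\frac{\mathrm dW_x}{\mathrm d(PW)}(y),\qquad\kappa(t)\triangleq\sup_P\mathbb E\big(\imath_P(X,Y)-t\big)^+.$$

The limit $\kappa(\infty)\triangleq\lim_{t\to\infty}\kappa(t)$ vanishes exactly when the information density is uniformly integrable over these input laws. Upper tails of the information density also govern channel resolvability [17].

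**Theorem 3.** *Let $d_0$ be bounded, with a learnable centroid (for example, $d_0\equiv0$), and let $\lambda,\mu>0$.*

*(a) If $D_\phi$ is bounded, joint quantizers are learnable for every discriminative model. If it is unbounded, there is a model on countable alphabets for which, with $d_0\equiv0$, $\Delta_n=\infty$ for all $n$.*

*(b) For the loss $D(W_x\|u)$ and every discriminative model,*

$$\lim_{n\to\infty}\Delta_n(\lambda)=\mu\,\kappa(\infty).$$

Every model with finitely many labels has $\kappa(\infty)=0$, because $\imath_P\le\log(1/PW(Y))$. Finite capacity is not enough. Take inputs $x=(j,i)$ with $j\ge2$ and $1\le i\le2^j$, and let $Y=x$ with probability $1/j$ and $Y=0$ otherwise. This channel has finite capacity. The uniform law on level $j$ gives $\kappa(t)\ge(j-t)/j$, so $\kappa(\infty)\ge1$.

## VI. The proof of Theorem 1

We need two lemmas. The first bounds the number of codewords that matter.

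**Lemma 1.** *Let $d\ge0$ and $\rho<\infty$. Let $q$, with an arbitrary encoder, satisfy $L_P(q)\le L_P^*+\lambda\xi<\infty$. Put $\pi_s=P(T=s)$ and $\alpha=\alpha(t)=\sum_{s:\pi_s\le t}\pi_s$. Then*

$$\sum_{s:\pi_s\le t}\pi_s\log\frac1{\pi_s}\le\alpha\Big(\rho+1+\log\frac1\alpha\Big)+\xi,\qquad\alpha\le\max\{2^{\rho+2}t,\ \xi\}.\tag{5}$$

*If also $d\le B$, then, with $N$ and $\delta_J$ as in Theorem 1,*

$$\inf_{q\in\mathcal Q_N}L_P(q)\le L_P^*+\delta_J.\tag{6}$$

*Proof:* Assume $\alpha>0$. Let $S$ index the cells with $0<\pi_s\le t$, and put $\omega=\sum_{s\in S}2^{-l_s}$. By the log-sum inequality,

$$\sum_{s\in S}\pi_sl_s\ge\sum_{s\in S}\pi_s\log\frac1{\pi_s}+\alpha\log\frac\alpha\omega.$$

Replace the codewords in $S$ by a nearly optimal quantizer for $P(\cdot\mid T\in S)$, with all of its lengths increased by $\lceil\log(1/\omega)\rceil$. Kraft's inequality is preserved. The new contribution of $\{T\in S\}$ to the Lagrangian is at most $\lambda\alpha(\rho+\log(1/\omega)+1)$, up to an arbitrarily small error. The old contribution was at least $\lambda\sum_{s\in S}\pi_sl_s$, and the improvement cannot exceed $\lambda\xi$. This proves the first inequality in (5).

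Its left side is at least $\alpha\log(1/t)$. Hence $\alpha\log\big(\alpha/(2^{\rho+1}t)\big)\le\xi$, which gives the second inequality.

For (6), take $\xi\le2^{-J}$. Keep a shortest codeword and all cells with $\pi_s>2^{-\rho-2-J}$. At most $2^\rho$ cells have $\pi_s>2^{-\rho}$. The other retained cells fall into $J+2$ bands $(t/2,t]$, and by (5) each band contains at most $2^{\rho+3}$ cells. So at most $N$ codewords are kept. The discarded cells have total probability at most $2^{-J}$, and sending them to the shortest codeword costs at most $2^{-J}B$. Let $\xi\to0$. ∎

**Lemma 2.** *Let $A$ have error $\delta$, let $\mathbf x$ be a finite sequence, and let $q\in\mathcal Q_N$. There is a random $q'\in\mathcal H(A;\mathbf x)$, with the same lengths as $q$, such that*

$$\mathbb E\,g_{q'}(x_i)\le g_q(x_i)+\delta\quad\text{for all }i.$$

*Proof:* Fix a codeword $z$ of $q$. Consider the finite game in which one player picks a tuple $(i_1,\dots,i_m)$, the other picks $i$, and the first pays

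$$d\big(x_i,A(x_{i_1},\dots,x_{i_m})\big)-d(x_i,z).$$

Against any distribution of $i$, drawing the tuple i.i.d. from that distribution keeps the expected payment at most $\delta$. By the minimax theorem, there is a random output $z'$ of $A$ with $\mathbb E\,d(x_i,z')\le d(x_i,z)+\delta$ for all $i$. Replace every codeword in this way. The expectation of a minimum is at most the minimum of the expectations. ∎

Let $P_n$ be the empirical law of the training sequence. If $A$ has error $\delta$, Lemma 2 shows that the learner (2) satisfies

$$P_ng_{\widehat q_n}\le\inf_{q\in\mathcal Q_N}P_ng_q+\delta.\tag{7}$$

**Symmetrization.** Draw $2n$ i.i.d. points $\mathbf x=(x_1,x_1',\dots,x_n,x_n')$ from $P$, and independent uniform signs $\sigma_1,\dots,\sigma_n$. Use $x_i$ for training and $x_i'$ for testing when $\sigma_i=1$, and the reverse otherwise. Let $\bar P$ be the empirical law of all $2n$ points, and put

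$$G(f)\triangleq\frac1{2n}\sum_{i=1}^n\sigma_i\big(f(x_i')-f(x_i)\big).$$

The training average of $f$ is $\bar Pf-G(f)$, and its test average is $\bar Pf+G(f)$. The two samples are independent, so (6) and (7) give

$$\mathbb E\,L_P(\widehat q_n)-L_P^*\le\delta_J+\delta+2\,\mathbb E\,G(g_{\widehat q_n}).\tag{8}$$

The set $\mathcal H=\mathcal H(A;\mathbf x)$ contains $\widehat q_n$ and does not depend on the signs. Counting lengths and tuples gives $|\mathcal H|\le2(N(2n)^m)^N$, and hence

$$\ln(2|\mathcal H|)\le Nm\ln(8nN).\tag{9}$$

**Part (a).** Each $g_q$ takes values in an interval of length $B$. By Hoeffding's lemma and (9), the last term of (8) is at most $B\sqrt{2Nm\ln(8nN)/n}$. Let $n\to\infty$, then $J\to\infty$, and then optimize over $A$. This gives $\lim_n\Delta_n\le\lim_mr_m$.

Now let $\lambda\ge B$. A quantizer either consists of one codeword of length zero, or has $g_q\ge\lambda\ge B$ everywhere. In the second case any single codeword of length zero does at least as well. Thus $L_P^*=\inf_z\mathbb E\,d(X,z)$, and every quantizer learner yields a centroid learner with no larger error.

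**Part (b).** For $1\le j\le J$, let $A_j$ have error $\delta_j$ and use $m(\delta_j)$ samples. Let $A_0$ return a fixed $z_0$, so that its error is $\delta_0=B$. We run (2) with $A_J$. The other learners enter only the analysis.

Condition on $\mathbf x$, and write

$$\mathcal H_j=\mathcal H(A_j;\mathbf x),\qquad K_j=Nm(\delta_j)\ln(8nN),\qquad g_0=d(\cdot,z_0).$$

For $q\in\mathcal Q_N$, define its empirical suboptimality and its deviation by

$$e(q)\triangleq\bar Pg_q-\inf_{q''\in\mathcal Q_N}\bar Pg_{q''}\ge0,\qquad G_q\triangleq G(g_q-g_0).$$

Note that $G_q=0$ for $q\in\mathcal H_0$, since $g_q-g_0$ is then constant.

*Step 1: a dominating mixture is close in $L^1$.* Fix $0\le j<J$. For each $q\in\mathcal H_{j+1}$, choose a random $q'\in\mathcal H_j$ by Lemma 2, independently of the signs. Write $\mathbb E'$ for expectation over $q'$, and put

$$f_q\triangleq g_q-\mathbb E'g_{q'}.$$

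The lengths agree, so $|f_q|\le B$. Lemma 2 gives $f_q\ge-\delta_j$ at all $2n$ points. Since $e\ge0$, we also have $\bar Pf_q=e(q)-\mathbb E'e(q')\le e(q)$. Consequently,

$$\bar P|f_q|\le e(q)+2\delta_j,\qquad\mathbb E'e(q')\le e(q)+\delta_j.\tag{10}$$

*Step 2: deviations of the residuals.* Put

$$\theta_j\triangleq\sqrt{\frac{BK_{j+1}}{2n\delta_j}},\qquad\Psi_j\triangleq\max_{q\in\mathcal H_{j+1}}\big\{|G(f_q)|-\theta_j\bar P|f_q|\big\}.$$

For $|f|\le B$, Hoeffding's lemma gives

$$\mathbb E_\sigma e^{\pm sG(f)}\le e^{s^2\bar Pf^2/(2n)}\le e^{s^2B\bar P|f|/(2n)}.$$

Take $s=2n\theta_j/B$, so that the last exponent is $s\theta_j\bar P|f|$. There is one residual for each $q\in\mathcal H_{j+1}$. Jensen's inequality and (9) therefore give

$$\mathbb E_\sigma\Psi_j\le K_{j+1}/s=\theta_j\delta_j.\tag{11}$$

*Step 3: chaining.* Let $\Theta_j=\sum_{i<j}\theta_i$ and

$$\Phi_j\triangleq\max_{q\in\mathcal H_j}\{|G_q|-\Theta_je(q)\},$$

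so that $\Phi_0=0$. For $q\in\mathcal H_{j+1}$, linearity gives $G_q=\mathbb E'G_{q'}+G(f_q)$. By (10),

$$|G_q|\le\Phi_j+\Theta_j\big(e(q)+\delta_j\big)+\Psi_j+\theta_j\big(e(q)+2\delta_j\big).$$

It follows that

$$\Phi_{j+1}\le\Phi_j+\Psi_j+(\Theta_j+2\theta_j)\delta_j.$$

Let $\Gamma=\sum_{j<J}\theta_j\delta_j$. Since $\theta_j\delta_j=\sqrt{BK_{j+1}\delta_{j+1}/n}$, condition (3) says exactly that $\Gamma\le\delta_J$. Since $\sum_{j>i}\delta_j\le\delta_i$, we have $\sum_{j<J}\Theta_j\delta_j\le\Gamma$. Summing the recursion and using (11),

$$\mathbb E_\sigma\Phi_J\le4\Gamma\le4\delta_J.$$

Also $\Theta_J\le\Gamma/\delta_{J-1}\le1/2$. Thus

$$|G_q|\le\Phi_J+e(q)/2\quad\text{for all }q\in\mathcal H_J.\tag{12}$$

*Step 4: the selected quantizer.* Lemma 2 and the finiteness of $\mathcal H_J$ provide $q^\circ\in\mathcal H_J$ with $e(q^\circ)\le\delta_J$. Write $\widehat q=\widehat q_n$. By (7),

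$$e(\widehat q)-G_{\widehat q}\le e(q^\circ)-G_{q^\circ}+\delta_J.$$

Applying (12) on both sides gives $e(\widehat q)\le4\Phi_J+5\delta_J$. A second application gives $2G_{\widehat q}\le6\Phi_J+5\delta_J$. Since $\mathbb E\,G(g_0)=0$, we conclude that $2\,\mathbb E\,G(g_{\widehat q})\le29\delta_J$. Substituting in (8) with $\delta=\delta_J$ proves (b).

**Part (c).** Fix $P$ with $L_P^*<\infty$, and put $a=\mathbb E\,L^*_{P_n}$. Giving each sample point its own codeword shows that $a\le\lambda(\log n+1)$.

Draw $2n$ i.i.d. points from $P$, and use their empirical law $P'$ as the unknown source. Joining codes for two halves of these points with a flag bit gives $\mathbb E\,L_{P'}^*\le a+\lambda$.

The learner's $n$ draws from $P'$ involve at most $n$ of the $2n$ indices. Pad these to exactly $n$ indices, without looking at the values. The learner's expected cost on this half is at least $a$. The other half is independent of its output, so its expected cost there is at least $L_P^*$. Hence

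$$\Delta_n\ge\tfrac12(a+L_P^*)-a-\lambda\ge\tfrac12\big(L_P^*-\lambda\log n-3\lambda\big).$$

Take the supremum over $P$. Boundedness was not used. ∎

## VII. The proof of Theorem 2

Let $b=n^{-1/(p+1)}$ and $k=\lceil16b^{-p}\rceil$. By Hoeffding's inequality and greedy selection, there is a set $\mathcal C\subset\{\pm1\}^k$ with $|\mathcal C|\ge e^{k/8}/2$ such that $|\langle c,c'\rangle|\le k/2$ for distinct $c,c'\in\mathcal C$. Let

$$\mathsf Z=[0,1]\times\operatorname{conv}(\mathcal C\cup-\mathcal C),\qquad\|(s,v)\|^2=s^2+\|v\|_2^2/k.$$

There are three types of input.

- Type 0 is a pair $(i,a)$ with $1\le i\le k$ and $a=\pm1$. Its distortion is $b(1+av_i)$.
- Type 1 is a set $E\subseteq\mathcal C$. Its distortion is $6s+h_E(v)$, where $h_E(v)=\max_{c\in E}(|\langle c,v\rangle|/k-1/2)^+$ and $h_\emptyset=0$.
- Type 2 is a single point. Its distortion is $6(1-s)$.

**The centroid.** All three distortions are convex, and $\mathsf Z$ has diameter at most $\sqrt5$. The squared Lipschitz constant is at most $b^2k\le17b^{2-p}$ for type 0, and at most $37$ for the other types.

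If $\delta\le4b$, stochastic gradient descent gives $m(\delta)=O(b^{2-p}\delta^{-2})=O_p(\delta^{-p})$. If $\delta>4b$, run it with the type 0 distortion replaced by zero. This adds at most $2b<\delta/2$ to the error, so $m(\delta)=O(\delta^{-2})=O_p(\delta^{-p})$.

**The sources.** For $c^*\in\mathcal C$, let $P_{c^*}$ choose each type with probability $1/3$. Type 0 inputs are uniform. A type 1 input is empty with probability $1-b$. Otherwise it is *active*, and is a uniformly random subset of $\mathcal C\setminus\{c^*\}$.

The codewords $(0,c^*)$ and $(1,-c^*)$, each of length one, have zero distortion under $P_{c^*}$. Thus $L^*_{P_{c^*}}\le1$.

**A good quantizer identifies $c^*$.** A single codeword has Lagrangian at least $2$. In any other quantizer, all lengths are at least one. If no codeword of length one has $s\le1/2$, every type 1 input costs at least $2$. If none has $s>1/2$, the type 2 input costs at least $2$. In either case the Lagrangian is at least $4/3$.

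By Kraft's inequality, the only remaining possibility is a quantizer with exactly two codewords, $(s,v)$ and $(s',v')$, where $s\le1/2<s'$. Let $\widehat c\in\mathcal C$ attain $r\triangleq\max_c|\langle c,v\rangle|/k$. Since $v$ is a convex combination of points of $\pm\mathcal C$,

$$(\|v\|_1/k)^2\le\|v\|_2^2/k\le r.$$

The mean distortion of a type 0 input is therefore at least

$$\frac bk\sum_{i=1}^k\Big(1-\frac{|v_i-v_i'|}2\Big)\ge\frac b2\big(1-\sqrt r\big).$$

If $r\le3/4$, the excess Lagrangian is thus at least $b/50$.

Suppose instead that $r>3/4$ and $\widehat c\ne c^*$. A type 1 input contains $\widehat c$ with probability $b/2$, and then has distortion at least $1/4$ under either codeword. The excess is at least $b/24$.

Define $\widehat c$ arbitrarily for the quantizers excluded earlier. In every case, $\widehat c\ne c^*$ implies an excess of at least $b/50$.

**Identification is unlikely.** Let $c^*$ be uniform on $\mathcal C$, and condition on which samples are active. Each active sample has density at most $2$ with respect to a uniformly random subset of $\mathcal C$, and the other samples do not depend on $c^*$. With $n_0$ active samples, any estimate equals $c^*$ with probability at most $2^{n_0}/|\mathcal C|$. Since $nb=b^{-p}\ge1$,

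$$\mathbb P(\widehat c=c^*)\le\frac{(1+b/3)^n}{|\mathcal C|}\le2e^{nb/3-k/8}\le2e^{-5/3}<\frac12.$$

Hence $\Delta_n(1)\ge b/100$. ∎

## VIII. The proof of Theorem 3

### A. Bounded and unbounded divergences

Suppose that $D_\phi$ is bounded, and let $\phi''$ denote the second derivative of $\phi$ as a measure on $(0,\infty)$. The standard integral representation (cf. [18]) is

$$\phi(t)=\phi(0)+\phi'(\infty)t-\int\min(t,s)\,\phi''(\mathrm ds).$$

Setting $t=1$ shows that $B_\phi\triangleq\int\min(1,s)\,\phi''(\mathrm ds)=\phi(0)+\phi'(\infty)$ is finite. Therefore

$$D_\phi(u\|w_x)=B_\phi-\int H_s(x,u)\,\phi''(\mathrm ds),\qquad H_s(x,u)\triangleq\int\min(u,sw_x)\,\mathrm d\nu.$$

Fix inputs $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$. Put $S(y,a)=\sum_i\sigma_i\mathbf 1\{sw_{x_i}(y)>a\}$. For every $\beta>0$ and every density $u$,

$$\sum_i\sigma_iH_s(x_i,u)=\int\!\!\int_0^{u(y)}S(y,a)\,\mathrm da\,\nu(\mathrm dy)\le\beta+\int\!\!\int_0^\infty\frac{S(y,a)^2}{4\beta}\,\mathrm da\,\nu(\mathrm dy).$$

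The right side does not depend on $u$, and its expectation is $\beta+sm/(4\beta)$. Optimizing $\beta$ gives $\sqrt{sm}$.

Also $0\le H_s\le\min(1,s)$. By symmetrization, approximate ERM for the centroid of $\widetilde\ell$ shows that

$$r_m\le\int\min\{1,\ s,\ 2\sqrt{s/m}\}\,\phi''(\mathrm ds).$$

This tends to zero by dominated convergence, and Corollary 1 applies.

Now suppose that $D_\phi$ is unbounded. Subtracting a multiple of $t-1$, we may assume that $\phi\ge0$. Let $Y=X$ on $\mathbb N$. The loss at $x$ is $\phi(u(x))+\phi'(\infty)(1-u(x))$.

For every $c>0$ there is therefore an $\eta>0$ such that distortion at most $c$ at $x$ forces $u(x)\ge\eta$. Any quantizer has at most $2^{c/\lambda}$ codewords with $\lambda l_s\le c$, so it has $g_q(x)\le c$ for at most $2^{c/\lambda}/\eta$ inputs. Uniform laws on large finite sets then show that $\rho=\infty$. Theorem 1(c) gives $\Delta_n=\infty$.

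### B. Kullback–Leibler divergence

Normalize $d_0$ as in Theorem 1(c). For finitely supported $P$, every quantizer satisfies

$$L_P(q)\ge\lambda H(T)+\mu I(X;Y|T)\ge\min(\lambda,\mu)\,I(X;Y).$$

If the capacity of $W$ is infinite, then $\rho=\infty$ and $\kappa\equiv\infty$, and the claim follows from Theorem 1(c).

Assume from now on that the capacity $C_W$ is finite. By Kemperman's theorem [19], there is a probability measure $u_0$ with $\sup_xD(W_x\|u_0)\le C_W$. In particular, $\rho<\infty$.

**Lower bound.** Fix $n'>n$, $\gamma\in(0,1)$ and $t\ge2\log(n'/\gamma)$. Take a finitely supported $P$ and a quantizer within $\lambda\xi$ of $L_P^*$. Keeping its encoder, we may assume that its actions are the conditional laws $u_s=\mathbb P_{Y|T=s}$.

Draw $n'$ i.i.d. points from $P$, and use their empirical law $P'$ as the unknown source. At least $n'-n$ of these points are unseen by the learner. Its expected Lagrangian is therefore at least

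$$(1-n/n')L_P^*\ge L_P^*-\lambda\rho n/n'.$$

To bound $L_{P'}^*$, replace each $u_s$ by $(1-\gamma)u_s+\gamma P'W$. This measure dominates both $(1-\gamma)u_s$ and $(\gamma/n')W_x$, for each of the $n'$ points $x$. With $\Lambda=\log\frac{\mathrm dW_X}{\mathrm du_T}(Y)$, we obtain

$$\mathbb E\,L_{P'}^*\le L_P^*+\lambda\xi+\mu\log\frac1{1-\gamma}-\mu\,\mathbb E(\Lambda-t/2)^+.$$

Since $u_s\le PW/\pi_s$,

$$(\imath_P(X,Y)-t)^+\le(\Lambda-t/2)^++\big(\log(1/\pi_T)-t/2\big)^+.$$

By (5), the mean of the last term tends to zero as $t\to\infty$ and $\xi\to0$, uniformly in $P$. Taking the supremum over $P$ and then these limits gives

$$\Delta_n\ge\mu\kappa(\infty)-\mu\log\frac1{1-\gamma}-\frac{\lambda\rho n}{n'}.$$

Let $\gamma\to0$ and $n'\to\infty$.

**Upper bound.** Fix $t\ge0$. We first find one reference measure that controls the tails for every input.

The densities $v_x=\mathrm dW_x/\mathrm du_0$ are uniformly integrable. By the Dunford–Pettis theorem, their closed convex hull $\mathcal K\subset L^1(u_0)$ is weakly compact. For $v\in\mathcal K$, put

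$$F(x,v)=\int v_x\Big(\log\frac{v_x}{1+v}-t\Big)^+\mathrm du_0.$$

Each $F(x,\cdot)$ is finite, convex and norm-continuous, hence weakly lower semicontinuous. For such functions on a compact convex set, Fan's minimax theorem [20] states that

$$\min_{v\in\mathcal K}\sup_xF(x,v)=\sup_P\min_{v\in\mathcal K}\mathbb E_PF(X,v),$$

where $P$ is finitely supported. The choice $v=\mathbb E_Pv_X$ bounds the right side by $\kappa(t)$.

For a minimizer $v$, let $u_1=(1+v)u_0/2$. Write $w_x=\mathrm dW_x/\mathrm du_1$ and $\tau=t+1$. Then

$$\sup_x\int w_x(\log w_x-\tau)^+\,\mathrm du_1\le\kappa(t).\tag{13}$$

Fix $\gamma\in(0,1)$, and consider the centroid learner

$$\widehat u=\frac{1-\gamma}m\sum_{i=1}^mW_{X_i}+\gamma u_1.$$

Its excess prediction loss is $D(PW\|\widehat u)$. For $M>2^\tau$, split $w_x=a_x+b_x$, where $a_x=w_x\mathbf 1\{w_x\le M\}$. By (13),

$$\int b_x\,\mathrm du_1\le\beta\triangleq\frac{\kappa(t)}{\log M-\tau}.$$

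Let $\bar a$ and $\bar b$ be the means of $a_X$ and $b_X$ under $P$, and let $\widehat a$ be the sample mean of the $a_{X_i}$. The log-sum inequality gives

$$D(PW\|\widehat u)\le\int\bar a\log\frac{\bar a}{(1-\gamma)\widehat a+\gamma/2}\,\mathrm du_1+\int\bar b\log\frac{2\bar b}\gamma\,\mathrm du_1.$$

By convexity and (13), the second integral is at most $\kappa(t)+\beta(\tau+\log(2/\gamma))$.

The first integrand is $(3M/\gamma)$-Lipschitz in $\widehat a$, and at $\widehat a=\bar a$ it is at most $\bar a\log\frac1{1-\gamma}$. Moreover, $\mathbb E|\widehat a-\bar a|\le M/\sqrt m$ pointwise. Thus, for every $P$,

$$\mathbb E\,D(PW\|\widehat u)\le\kappa(t)+\beta\Big(\tau+\log\frac2\gamma\Big)+\log\frac1{1-\gamma}+\frac{3M^2}{\gamma\sqrt m}.$$

Letting $m\to\infty$ and then $M\to\infty$ removes the second and fourth terms.

Finally, restrict all actions to the form $(1-\gamma)u+\gamma u_1$. By (13), the distortion is now bounded. The restriction raises $L_P^*$ by at most $\mu\log\frac1{1-\gamma}$, and $\widehat u$ remains admissible. Pair $\widehat u$ with a centroid learner for $d_0$. Theorem 1(a), applied to the restricted problem, gives

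$$\lim_n\Delta_n\le\mu\kappa(t)+2\mu\log\frac1{1-\gamma}.$$

Let $\gamma\to0$ and $t\to\infty$. ∎
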